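# Global Convergence of Averaged Hard Thresholding at Fixed Order and Rank: $n^{N-1}$ Gaussian Measurements Are Needed, $n^{N/2}$ Designed Ones Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yang and Huang recover a low $n$-rank tensor by following each gradient step with an average of the rank-$r$ truncations of all unfoldings. In this paper, we ask how few measurements $p$ this algorithm can use on $n\times\cdots\times n$ tensors. The order $N\ge3$, the rank $r$ and the positive weights are fixed, and $n$ is large. For every measurement map, a local linear rate $\rho$ valid at all tensors of exact rank $r$ satisfies $1-\rho\le 2p/(rn^{N-1})$. For a Gaussian map with $p\le cn^{N-1}$, with high probability every step size produces spurious fixed points. If moreover $r\ge2$ and the step size is at most $cp/n^{N-1}$, some tensor is not recovered from the zero initial point. In contrast, for $Cn^{N/2}\le p\le n^{N-1}$ we construct a map and a step size for which the same algorithm converges linearly to every low $n$-rank tensor from every initial point. For tensors of exact rank $r$, its asymptotic rate matches the first bound up to a constant factor in $1-\rho$.

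*Keywords:* iterative hard thresholding; low-$n$-rank tensor recovery; lower bounds; global convergence; sketching

## 1. Introduction

An $n\times n$ matrix of rank $r$ can be recovered from $O(rn)$ Gaussian measurements by iterative hard thresholding (IHT), which alternates gradient steps with truncated singular value decompositions (Jain *et al.*, 2010; Goldfarb & Ma, 2011). The guarantee is uniform: one measurement map serves all such matrices, and no special initial point is required.

For tensors of order $N$, the corresponding model is minimum $n$-rank approximation,
$$
\min_X\ \|\mathscr AX-b\|^2\quad\text{s.t.}\quad \operatorname{rank}(X_{<i>})\le r,\quad i=1,\dots,N,\tag{1.1}
$$
where $\mathscr A:\mathbb R^{n\times\cdots\times n}\to\mathbb R^p$ is linear and $X_{<i>}$ is the mode-$i$ unfolding. Projection onto this feasible set is hard. Zhang *et al.* (2013) therefore truncate each unfolding separately and average the results. They state global convergence with rate $1/2$ under a restricted isometry condition on all tensors having *one* unfolding of rank at most $3r$. This condition forces $p\ge3rn^{N-1}$, although the feasible set has dimension at most $r^N+Nrn$.

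Other methods need fewer measurements. Matrix recovery applied to a nearly square reshaping uses $O(n^{\lceil N/2\rceil})$ Gaussian measurements at fixed rank (Mu *et al.*, 2014). Spectrally initialized methods recover a fixed, well-conditioned tensor from about $n^{N/2}$ of them (Han *et al.*, 2022; Luo & Zhang, 2024), and Luo and Zhang give low-degree evidence that this exponent is optimal in polynomial time. Rauhut *et al.* (2017) prove a restricted isometry property on low $n$-rank tensors with $O(n)$ measurements, but their IHT theorem needs an extra assumption on the iterates. Specially structured measurements admit direct decoders (Sun *et al.*, 2020; Haselby *et al.*, 2023).

The closest lower bound is that of Mu *et al.* (2014), building on Oymak *et al.* (2015). It says that the sum of the nuclear norms of the unfoldings needs $\Omega(rn^{N-1})$ Gaussian measurements. Its proof rests on convexity and does not apply to averaged truncations.

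In this paper, we keep the algorithm of Zhang *et al.* unchanged and vary the map and the step size. For fixed $N\ge3$, fixed $r$, fixed positive weights and large $n$, we obtain three results.

1. No measurement map gives a dimension-free local rate at all tensors of exact rank $r$ with $o(n^{N-1})$ measurements (Theorem 4.1).
2. For Gaussian maps, accepting a slower rate does not help. If $p\le cn^{N-1}$, then with high probability there are spurious fixed points at every step size (Theorem 4.2). For $r\ge2$ and step sizes at most $cp/n^{N-1}$, uniform recovery fails even from $X^0=0$ (Theorem 4.3). The exponent $N-1$ is exact (Proposition 4.1).
3. A different random map gives uniform, global, linear convergence with $O(n^{N/2})$ measurements. For tensors of exact rank $r$, it attains the measurement–rate trade-off of Theorem 4.1, up to a constant, throughout $Cn^{N/2}\le p\le n^{N-1}$ (Theorem 5.1).

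The last two results have a common explanation. To recover every tensor, hard thresholding must sometimes exchange a retained singular direction for a discarded one. Under a Gaussian map, all singular values of the unfolded gradient are nearly equal. Averaging then favours whichever directions are currently retained, and no exchange takes place. Our map makes the missing directions stand out in the gradient.

Section 2 fixes notation, and Section 3 describes the algorithm and a surrogate function. Section 4 contains the lower bounds and Section 5 the construction. Section 6 concludes and lists what remains open.

## 2. Preliminary knowledge

Fix $N\ge3$, $r\ge1$ and weights $w_i>0$ with sum one. Put $w_*=\min_iw_i$ and $T=n^{N-1}$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $N$, $r$ and the weights unless we say otherwise. Throughout, $n$ is sufficiently large.

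The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the operator norm of a matrix or linear map. We write $G=\mathscr A^*\mathscr A$. An $n\times n$ matrix $D$ acts in mode $i$ as $D^{(i)}X=X\times_iD$. When the mode is clear, $X[u]=u^\top X_{<i>}$.

Let $\mathscr C$ be the feasible set of (1.1), and let $\mathscr C_2$ be the same set with $2r$ in place of $r$. Every tensor in $\mathscr C_2$ is an orthogonal sum of at most $(2r)^N$ rank-one tensors.

We call $X$ *thin* if it is a sum of $N$ tensors, the $i$-th of which has mode-$i$ rank at most $2r$. A thin tensor is an orthogonal sum of at most $2Nr$ tensors, each having an unfolding of rank one. Indeed, let $R_i$ be the mode-$i$ projector onto the column space of the $i$-th summand. Then $X=\sum_i(I-R_1)\cdots(I-R_{i-1})R_iX$, and each $R_i$ can be split along an orthonormal basis.

Let $U=(U_1,\dots,U_N)$ be a tuple of $r$-dimensional subspaces of $\mathbb R^n$. Let $P_i$ be the orthogonal projector onto $U_i$ acting in mode $i$, and let $Q_i=I-P_i$. These operators commute. For $S\subseteq\{1,\dots,N\}$, define
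$$
\Pi_S=\prod_{i\in S}Q_i\prod_{i\notin S}P_i,\qquad \Pi=\Pi_\emptyset,\qquad w(S)=\sum_{i\in S}w_i .
$$
The range of $\Pi$ lies in $\mathscr C$. We shall use
$$
P=\sum_iw_iP_i,\qquad L=I-P=\sum_Sw(S)\Pi_S,\qquad K=PL^\dagger=\sum_{S\ne\emptyset}\Big(\frac1{w(S)}-1\Big)\Pi_S,
$$
where $L^\dagger=I-\Pi+K$ is the pseudoinverse of $L$. Note that $0\preceq K\preceq P/w_*$. Expanding $K$ in the projectors $P_i$ gives
$$
K=\sum_i\kappa_iP_i+\sum_{|S|\ge2}a_S\prod_{i\in S}P_i,\qquad \kappa_i=\frac{w_i}{1-w_i},\quad a_S=O(1).\tag{2.1}
$$

We use the following standard facts (see Vershynin, 2018).

- A $1$-Lipschitz function of standard Gaussian variables deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
- An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$, except with probability at most $2e^{-t^2/2}$.
- The unit sphere of $\mathbb R^n$ has an $\eta$-net with at most $(1+2/\eta)^n$ points. The norm of a map that is linear in each of $q$ unit vectors is at most twice its maximum over $1/(2q)$-nets.

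## 3. Iterative hard thresholding and a surrogate function

We study the following iteration. Ties between singular values are broken by any fixed rule.

> **Algorithm 3.1** (Zhang *et al.*, 2013). **Input:** $\mathscr A,b,X^0,r,\tau$. For $k=0,1,\dots$:
>
> 1. Set $Z^k=\tau\mathscr A^*(b-\mathscr AX^k)$ and $Y^k=X^k+Z^k$.
> 2. Let $U_i^k$ be the span of $r$ leading left singular vectors of $Y^k_{<i>}$. Let $M_i^k$ be the mode-$i$ projection of $Y^k$ onto $U_i^k$.
> 3. Set $X^{k+1}=\sum_iw_iM_i^k$.

Form the operators of Section 2 from $U^k$, and put $\Delta^k=X^{k+1}-X^k$ and $\widehat X^k=\Pi Y^k\in\mathscr C$. Since $X^{k+1}=PY^k$, we have
$$
LY^k=Z^k-\Delta^k,\qquad Y^k=\widehat X^k+L^\dagger(Z^k-\Delta^k),\qquad X^{k+1}=\widehat X^k+K(Z^k-\Delta^k).\tag{3.1}
$$
The ranges of $P$ and $K$ consist of thin tensors. For $k\ge1$ and $X^*\in\mathscr C$, the tensors $\Delta^k$ and $X^k-X^*$ are also thin. Truncation is optimal in the operator norm, so
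$$
\|M_i^k-X^*\|\le2\sqrt{2r}\,\|(Y^k-X^*)_{<i>}\|.\tag{3.2}
$$

For $M=(M_1,\dots,M_N)$, define
$$
\overline M=\sum_iw_iM_i,\qquad V(M)=\sum_iw_i\|M_i-\overline M\|^2,\qquad F(M)=V(M)+\tau\|\mathscr A\overline M-b\|^2,
$$
and let $F_k=F(M^k)$. This surrogate comes from the proximal average (Yu *et al.*, 2015) and is related to the objective of Xu *et al.* (2015). Direct computation gives
$$
V(M^k)=\langle LY^k,KLY^k\rangle,\qquad \|X^{k+1}-\widehat X^k\|^2\le V(M^k)/w_*.\tag{3.3}
$$

**Lemma 3.1.** *Let $k\ge1$, let $R=Y^{k-1}-Y^k$, and form $P$ from $U^{k-1}$. Then*
$$
V(M^k)-V(M^{k-1})-2\langle Z^k,\Delta^k\rangle+\|\Delta^k\|^2\le-\langle R,PR\rangle.\tag{3.4}
$$
*If $\tau\|\mathscr AX\|^2\le\frac12\|X\|^2$ for all thin $X$, then*
$$
F_{k-1}-F_k\ge\tfrac12\|\Delta^k\|^2.\tag{3.5}
$$

*Proof.* The tensor $P_iY^k$ has mode-$i$ rank at most $r$, and $M_i^{k-1}=P_iY^{k-1}$. Therefore
$$
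\|M_i^k-Y^k\|^2\le\|P_iY^k-Y^k\|^2=\|M_i^{k-1}-Y^k\|^2-\|P_iR\|^2.
$$
Averaging with the weights gives
$$
V(M^k)+\|Z^k-\Delta^k\|^2\le V(M^{k-1})+\|Z^k\|^2-\langle R,PR\rangle,
$$
which is (3.4). The second term of $F$ changes by $-2\langle Z^k,\Delta^k\rangle+\tau\|\mathscr A\Delta^k\|^2$, and (3.5) follows. ∎

## 4. Lower bounds

We begin with a bound that needs no assumption on the map.

**Theorem 4.1.** *Let $\mathscr A$ be any linear map into $\mathbb R^p$, let $\tau>0$, and let $0<\rho<1$. Suppose that each $X^*$ whose unfoldings all have rank exactly $r$ has a neighbourhood and a constant $\Lambda$ such that, for $b=\mathscr AX^*$ and all $X^0$ in that neighbourhood,*
$$
\|X^k-X^*\|\le\Lambda\rho^k\|X^0-X^*\|\quad\text{for all }k.
$$
*Then*
$$
p\ge\frac{1-\rho}{1+\rho}\,r(n+T-r).
$$

*Proof.* Rank-$r$ truncation is smooth near a matrix of rank $r$, and its derivative there is the projector onto the tangent space (Lewis & Malick, 2008). Let $\widetilde P$ be the weighted average of these $N$ projectors at $X^*$. Then
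$$
0\preceq\widetilde P\preceq I,\qquad \widetilde PX^*=X^*,\qquad \operatorname{tr}\widetilde P=r(n+T-r).
$$
One iteration has derivative $\widetilde P(I-\tau G)$ at $X^*$. By hypothesis its $k$-th power has norm at most $\Lambda\rho^k$. The symmetric operator $\widetilde P-\tau\widetilde P^{1/2}G\widetilde P^{1/2}$ has the same eigenvalues, so its spectrum lies in $[-\rho,\rho]$.

Take $\|X^*\|=1$. Testing on $X^*$ gives $\tau\|\mathscr AX^*\|^2\ge1-\rho$. Also $\tau\widetilde P^{1/2}G\widetilde P^{1/2}$ has rank at most $p$ and norm at most $1+\rho$, so $\tau\operatorname{tr}(G\widetilde P)\le(1+\rho)p$.

Now replace $X^*$ by $gX^*$, where $g$ is a tensor product of independent Haar orthogonal matrices. For every operator $D$, the mean of $gDg^\top$ is $n^{-N}(\operatorname{tr}D)I$. Averaging the two inequalities yields
$$
1-\rho\le\frac{\tau\operatorname{tr}G}{n^N}\le\frac{(1+\rho)p}{r(n+T-r)}.\tag{4.1}
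$$
This proves the theorem. ∎

Theorem 4.1 leaves room for slow global convergence with few measurements. We next exclude this for *Gaussian maps*, whose entries are independent $\mathcal N(0,1/p)$ variables. The property we need is a Dvoretzky-type statement about $\mathscr A^*$.

**Definition 4.1.** The map $\mathscr A$ is *$\eta$-flat at level $\alpha>0$* if, for all $y\in\mathbb R^p$, all modes $i\ne j$ and all unit vectors $u,v$,
$$
\Big|\|\mathscr A^*y\times_iu^\top\|-\alpha\|y\|\Big|\le\eta\alpha\|y\|,\qquad \|\mathscr A^*y\times_iu^\top\times_jv^\top\|\le\eta\alpha\|y\|.
$$

**Lemma 4.1.** *For each $\eta\in(0,1)$ there is $c_\eta>0$ such that, for $p\le c_\eta T$ and large $n$, a Gaussian map is $\eta$-flat at level $\sqrt{T/p}$ with probability at least $1-e^{-c_\eta T}$.*

*Proof.* Fix unit vectors $y,u,v$. After multiplication by $\sqrt p$, the two contractions are standard Gaussian vectors of dimensions $T$ and $T/n$. Both inequalities therefore hold with $\eta/4$ in place of $\eta$, except with probability $Ce^{-c\eta^2T}$. By multilinearity it suffices to have this on $\eta/20$-nets. These have $(C/\eta)^{p+2n}$ points, and $n=o(T)$ because $N\ge3$. A union bound finishes the proof. ∎

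Let $\mathscr A$ be $\eta$-flat at level $\alpha$ with $\eta<1$, and put $Z=\tau\mathscr A^*y$ and $\zeta=\tau\alpha\|y\|$. The decompositions of Section 2 and (2.1) give
$$
\|\mathscr AX\|\le C\alpha\|X\|\quad(X\text{ thin}),\qquad |\langle Z,E\rangle|\le C\eta\zeta\|E\|\quad(E\in\mathscr C_2),\tag{4.2}
$$
$$
\langle Z,KZ\rangle=r\zeta^2\sum_i\kappa_i+O(\eta\zeta^2)\quad\text{for every }U.\tag{4.3}
$$
The next lemma shows that averaging favours the retained directions.

**Lemma 4.2.** *There is a constant $s_*>0$ with the following property. Suppose that $\eta\le s_*$, $y\ne0$ and $LY=Z-\Delta$ with $\|\Delta\|\le s_*\zeta$. Then $\|Y[u]\|>\|Y[v]\|$ for every mode $i$ and all unit vectors $u\in U_i$, $v\perp U_i$.*

*Proof.* The projector $(uu^\top)^{(i)}$ commutes with $L$, and $L\preceq(1-w_i)I$ on its range. Hence
$$
\|Y[u]\|\ge\frac{\|(Z-\Delta)[u]\|}{1-w_i}\ge\frac{1-2s_*}{1-w_i}\,\zeta.
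$$
On the other hand, $Y[v]=((I+K)(Z-\Delta))[v]$. The terms of (2.1) containing $P_i$ contribute nothing to $(KZ)[v]$. Every other term contains some $P_j$ with $j\ne i$ and contributes $O(\eta\zeta)$. Thus $\|Y[v]\|\le(1+Cs_*)\zeta$, and a small $s_*$ gives the claim. ∎

**Theorem 4.2.** *There is $c>0$ such that a Gaussian map with $p\le cT$ has the following property with probability at least $1-e^{-cT}$. For every $\tau>0$ there is $X^*\in\mathscr C$ for which Algorithm 3.1, with $b=\mathscr AX^*$, has a fixed point other than $X^*$. If $\mathscr A$ is injective on $\mathscr C$, this holds for every nonzero $X^*\in\mathscr C$.*

*Proof.* If two tensors in $\mathscr C$ have the same measurements, each is a spurious fixed point for the other. We may therefore assume that $\mathscr A$ is injective on $\mathscr C$ and, by Lemma 4.1, that it is $s_*$-flat. Let $X^*\in\mathscr C$ be nonzero, and define
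$$
\Psi(U)=\min\{F(M):M_i=P_iM_i\text{ for all }i\}.
$$
The quadratic part of $F$ vanishes on this space only if all $M_i$ equal one tensor in $\mathscr C\cap\ker\mathscr A=\{0\}$. It is thus positive definite, and $\Psi$ is a smooth function on a compact product of Grassmannians.

Choose $U$ to *maximize* $\Psi$, and let $M$ attain the minimum for this $U$. Put $y=b-\mathscr A\overline M$ and $Y=\overline M+\tau\mathscr A^*y$. The gradient of $F$ with respect to $M_i$ is $2w_i(M_i-Y)$. Hence
$$
M_i=P_iY,\qquad \overline M=PY,\qquad LY=\tau\mathscr A^*y.
$$

We claim that $y\ne0$. Otherwise $LY=0$ and $F(M)=0$, so $\Psi$ vanishes identically. For every $U$, the range of $\Pi$ would then contain a tensor with measurements $b$. By injectivity this tensor is $X^*$, which is impossible since $X^*\ne0$ and $n>r$.

Take unit vectors $u\in U_i$, $v\perp U_i$, and rotate both $U_i$ and $M_i$ by $e^{t\Omega}$, where $\Omega=vu^\top-uv^\top$. Along this curve $F\ge\Psi$, with equality at $t=0$, where $\Psi$ is stationary. So $F$ is stationary as well:
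$$
0=\langle M_i-Y,\Omega^{(i)}M_i\rangle=-\langle Y[v],Y[u]\rangle.
$$
Thus $U_i$ is an invariant subspace of $Y_{<i>}Y_{<i>}^\top$. By Lemma 4.2 with $\Delta=0$, it is the unique leading one. Therefore $\overline M$ is a fixed point, and it differs from $X^*$ because $y\ne0$. ∎

One might hope that such points do not matter when $X^0=0$, the initial point used by Zhang *et al.* We show that uniform recovery still fails. The main step is that the singular value gaps never close along a trajectory.

**Lemma 4.3.** *Let $\mathscr A$ be $\eta$-flat at level $\alpha$, and put $\beta=\tau\alpha^2$. There is $c>0$ such that, if $\eta,\beta\le c$, then for $X^0=0$ and every $b\ne0$,*
$$
\sigma_r(Y^k_{<i>})>\sigma_{r+1}(Y^k_{<i>})\quad\text{for all }k\ge1\text{ and all }i.
$$

*Proof.* Let $K_k$ be formed from $U^k$, and put
$$
\zeta_k=\tau\alpha\|b-\mathscr AX^k\|,\qquad e_k^2=\|\Delta^k\|^2+\langle\Delta^k,K_k\Delta^k\rangle.
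$$
All $\Delta^k$ are thin, including $\Delta^0$. By (4.2),
$$
|\zeta_k-\zeta_{k-1}|\le C\beta e_{k-1}.\tag{4.4}
$$

**(a) (A recursion for $e_k$.)** Fix $k\ge1$. Write $Z=Z^k$, and take $R$ and $P$ as in Lemma 3.1. Then $R=(\tau G-I)\Delta^{k-1}$ and $Z^{k-1}-\Delta^{k-1}=Z+R$. From (3.1) and (3.3),
$$
\begin{aligned}
V(M^{k-1})-2\langle Z,X^k\rangle&=\langle R,K_{k-1}R\rangle-\langle Z,K_{k-1}Z\rangle-2\langle Z,\widehat X^{k-1}\rangle,\\
V(M^k)-2\langle Z,X^{k+1}\rangle&=\langle\Delta^k,K_k\Delta^k\rangle-\langle Z,K_kZ\rangle-2\langle Z,\widehat X^k\rangle.
\end{aligned}
$$
Substitution into (3.4) gives
$$
e_k^2\le\langle R,(K_{k-1}-P)R\rangle+\langle Z,(K_k-K_{k-1})Z\rangle+2\langle Z,\widehat X^k-\widehat X^{k-1}\rangle.
$$
We bound the three terms in turn.

- We have $P\succeq w_*K_{k-1}$, and (4.2) and (4.3) give $\|K_{k-1}^{1/2}\tau G\Delta^{k-1}\|\le C\beta e_{k-1}$. So the first term is at most $(1-w_*)(1+C\beta)^2e_{k-1}^2$.
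- The second term is $O(\eta\zeta_k^2)$, because the main term of (4.3) does not depend on $U$.
- By (3.1), (4.3) and (4.4), $\|\widehat X^k-\widehat X^{k-1}\|\le C(\zeta_k+e_k+e_{k-1})$. By (4.2), the third term is then at most $C\eta(\zeta_k^2+e_k^2+e_{k-1}^2)$.

For small $\eta$ and $\beta$, it follows that
$$
e_k^2\le(1-w_*/2)e_{k-1}^2+C\eta\zeta_k^2.\tag{4.5}
$$

**(b) (Late iterations.)** We have $\zeta_0>0$. Since $\Delta^0$ is the averaged truncation of $Z^0$, flatness gives $e_0\le C_0\zeta_0$ for a constant $C_0\ge1$. Whenever $e_{k-1}\le2C_0\zeta_{k-1}$, (4.4) gives $\zeta_k\ge(1-C\beta)\zeta_{k-1}$. Induction with (4.5) now shows that $\zeta_k>0$ and
$$
(e_k/\zeta_k)^2\le C_0^2(1-w_*/4)^k+C\eta\le4C_0^2.
$$
Hence there is a constant $k_0$, independent of the small parameters $\eta$ and $\beta$, such that $\|\Delta^k\|\le s_*\zeta_k$ for all $k\ge k_0$. For these $k$, the gap follows from (3.1) and Lemma 4.2.

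**(c) (Early iterations.)** Form $P_i$ from $U^0$. Put $\gamma=\eta+\beta$ and $t_{i,k}=w_i+\cdots+w_i^k$. We show by induction, for $1\le k\le k_0$, that
$$
X^k=\sum_it_{i,k}P_iZ^0+O(\gamma\zeta_0).\tag{4.6}
$$
The implicit constant may grow with $k$, which is harmless because $k_0$ is fixed. For $k=1$ there is no error term.

Assume (4.6). The unfoldings of $Z^k-Z^0=-\tau GX^k$ have operator norm $O(\beta\zeta_0)$. For $j\ne i$, the matrix $(P_jZ^0)_{<i>}$ has operator norm $O(\eta\zeta_0)$. Regarding $P_i$ as an $n\times n$ matrix, we obtain in operator norm
$$
Y^k_{<i>}=(I+t_{i,k}P_i)Z^0_{<i>}+O(\gamma\zeta_0),\qquad Y^k_{<i>}(Y^k_{<i>})^\top=\zeta_0^2\big((I+t_{i,k}P_i)^2+O(\gamma)\big).
$$
Since $t_{i,k}\ge w_*$, the required gap is present when $\gamma$ is small. By the Davis–Kahan theorem, the new projector is within $O(\gamma)$ of $P_i$. So the mode-$i$ unfolding of $M_i^k-(1+t_{i,k})P_iZ^0$ has operator norm $O(\gamma\zeta_0)$ and rank at most $2r$. Averaging gives (4.6) for $k+1$. ∎

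We now show that iterates depending continuously on the data cannot recover every tensor. Deriving the need for branching from topology is an idea that goes back to Smale (1987).

**Theorem 4.3.** *Let $r\ge2$. There is $c>0$ such that a Gaussian map with $p\le cT$ has the following property with probability at least $1-e^{-cT}$. For every $0<\tau\le cp/T$ there is $X^*\in\mathscr C$ such that Algorithm 3.1, with $b=\mathscr AX^*$ and $X^0=0$, does not converge to $X^*$.*

*Proof.* We may assume that $\mathscr A$ is injective on $\mathscr C$, since equal measurements produce equal iterates. By Lemma 4.1 and (4.2), we may also assume that Lemma 4.3 and (3.5) apply.

Let $f_1,\dots,f_n$ be the standard basis, and put $X_\circ=\sum_{j<r}f_j^{\otimes N}\ne0$. The component of $GX_\circ$ along $X_\circ$ is a scaled chi-square variable. Given $\mathscr AX_\circ$, its orthogonal component is a nondegenerate Gaussian. Thus $GX_\circ$ has a density, and almost surely each of its unfoldings satisfies $\sigma_r>\sigma_{r+1}$.

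The same holds for $GX$ when $X$ lies in a closed ball $\mathbb B$ of some radius $t>0$ about $X_\circ$. Run the algorithm with $b=\mathscr AX$ for $X\in\mathbb B$. There is no tie at step $0$, and by Lemma 4.3 there is none later. So $X^k$, $Y^k$, $U^k$ and $F_k$ are continuous functions on $\mathbb B$ for every $k$.

Consider the closed loop in $\mathbb B\cap\mathscr C$ given by
$$
X(s)=X_\circ+t\,u(s)\otimes u(s)\otimes f_r^{\otimes(N-2)},\qquad u(s)=f_r\cos s+f_{r+1}\sin s,\quad 0\le s\le\pi.
$$
The mode-$1$ column space $U(s)$ of $X(s)$ has the continuous basis $f_1,\dots,f_{r-1},u(s)$. Since $u(\pi)=-u(0)$, these spaces form a non-orientable bundle over the loop.

Suppose that $X^k(s)\to X(s)$ for every $s$. Then $F_k(s)\to0$ by (3.2). The functions $F_k$ are continuous and nonincreasing in $k$, so the convergence is uniform by Dini's theorem. By (3.3), both $X^{k+1}(s)-\widehat X^k(s)$ and $\mathscr A(\widehat X^k(s)-X(s))$ tend to zero uniformly.

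The closed cone $\mathscr C$ meets $\ker\mathscr A$ only at zero, so the tensors $\widehat X^k(s)$ are bounded. Compactness and injectivity then give $\widehat X^k(s)\to X(s)$ uniformly. Consequently $Y^k(s)\to X(s)$ uniformly.

For large $k$, orthogonal projection therefore maps $U(s)$ isomorphically onto $U_1^k(s)$ for every $s$. But $U_1^k$ is a vector bundle over the whole ball $\mathbb B$, so it is orientable. This is a contradiction. ∎

**Remark.** A Gaussian map with $p\le T$ has $\|\mathscr A\|^2\asymp n^N/p$ with high probability. Theorem 4.3 thus covers every step size with $\tau\|\mathscr A\|^2\le cn$, including the range $\tau\|\mathscr A\|^2\le1$ in which Zhang *et al.* derive the algorithm. By (4.1), the local convergence assumed in Theorem 4.1 already fails for $\tau>3p/(rT)$. The two ranges differ by a constant factor, and in between we have only Theorem 4.2. Both Gaussian theorems concern uniform guarantees: the bad initial points and tensors may be exceptional, and the tensors may be ill-conditioned.

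The exponent $N-1$ in these two theorems cannot be increased. We verify this by the usual IHT argument instead of quoting Zhang *et al.*, whose estimate (4.7) has a factor $\lceil\log_2J\rceil$, with $J=\lceil n/r\rceil$, where Cauchy–Schwarz gives only $\sqrt J$.

**Proposition 4.1.** *If $\mathscr A$ is Gaussian, $p\ge CT$ and $\tau=1$, then with probability at least $1-e^{-T}$,*
$$
\|X^{k+1}-X^*\|\le\tfrac12\|X^k-X^*\|
$$
*for all $X^*\in\mathscr C$, all $X^0$ and all $k\ge1$, where $b=\mathscr AX^*$.*

*Proof.* Let $X,X'$ be unit tensors, each having an unfolding of rank one. The form $\langle X',(G-I)X\rangle$ is linear in four vectors of dimension at most $T$. Bernstein's inequality and nets bound it uniformly by $C\sqrt{T/p}$. Since $X^k-X^*$ is thin, the unfoldings of $Y^k-X^*=(I-G)(X^k-X^*)$ have operator norm at most $C\sqrt{T/p}\,\|X^k-X^*\|$. Now apply (3.2). ∎

## 5. Convergence results for sketched measurements

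We now construct a map that is not flat. It sketches the long side of each unfolding, as in Sun *et al.* (2020) and Haselby *et al.* (2023), and then compresses each sketch again. Two-stage tensor measurements also appear in Iwen *et al.* (2021). Here the sketch width is a small fixed fraction of the number of measurements.

Let $\theta>0$ be small, let $n$ be large in terms of $\theta$, and suppose that
$$
2N\theta^{-4}n^{N/2}\le p\le T.\tag{5.1}
$$
Put
$$
m=\lfloor p/N\rfloor,\qquad \ell=\lfloor\theta m\rfloor,\qquad \tau=\theta\ell/T,\qquad \delta=\sqrt{n/\ell}.
$$
Then $n\le\ell\le\theta m$, $\tau\le\theta^2$ and $\delta\le\theta^2\sqrt\tau$. The last inequality is the source of the exponent $N/2$.

Take independent Gaussian matrices $\Phi_i\in\mathbb R^{\ell\times T}$ and Gaussian maps $B_i:\mathbb R^{n\times\ell}\to\mathbb R^m$, with entry variances $1/\ell$ and $1/m$ respectively. Define
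$$
\mathscr A_iX=B_i(X_{<i>}\Phi_i^\top),\qquad \mathscr AX=N^{-1/2}(\mathscr A_1X,\dots,\mathscr A_NX).\tag{5.2}
$$
This map has at most $p$ rows. In the three lemmas below, the constants do not depend on $\theta$.

**Definition 5.1.** An *elementary operator of degree $s\ge1$* is a tensor product of $N$ matrices, of which $s$ have the form $uv^\top$ with unit vectors $u,v$ and the others are identities. A *word of length $j\ge0$* is an operator $W=G(\tau D_1G)\cdots(\tau D_jG)$ with $D_1,\dots,D_j$ elementary.

**Lemma 5.1.** *There is an event $\mathscr E$ on which*
$$
\|\mathscr AE\|\le C\|E\|\quad(E\in\mathscr C_2),\qquad \tau\|\mathscr A(zz^\top)^{(i)}\|^2\le C\theta\quad(\|z\|=1,\ 1\le i\le N).\tag{5.3}
$$
*Given $\mathscr E$, the law of $\mathscr A$ is invariant under orthogonal changes of basis in each mode. Denote expectation given $\mathscr E$ by a bar. For elementary $D$, in operator norm,*
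$$
\overline G=I+O(\theta^2),\qquad \tau\,\overline{GDG}=\frac\theta{N^2}\mathbf 1_{\{\deg D=1\}}D+O(\theta^2).\tag{5.4}
$$
*With probability at least $1-Ce^{-n}$, the event $\mathscr E$ holds and, for all $j$, all words $W$ of length $j$ and all unit $E,E'\in\mathscr C_2$,*
$$
|\langle E',WE\rangle|\le C(C\theta)^j,\qquad |\langle E',(W-\overline W)E\rangle|\le C(C\theta)^j\delta.\tag{5.5}
$$

*Proof.* **(a) (The event.)** Let $\mathscr E$ be the event that, for all modes $i,i'$, all unit vectors $u,z$ and all unit rank-one tensors $x$ of order $N-1$,
$$
\|\Phi_i\|^2\le CT/\ell,\qquad \|\Phi_ix\|\le C,\qquad \|B_i(uz^\top)\|\le C,\qquad \|\mathscr A_i(uu^\top)^{(i')}\|^2\le CT/\ell.
$$
This event has the stated invariance and implies (5.3). Since $n\le\ell\le m$, the facts in Section 2 show that the first three bounds fail with probability at most $Ce^{-n}$. They imply the fourth when $i'=i$.

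Let $i'\ne i$ and fix $u$. If $X$ is in the range of $(uu^\top)^{(i')}$, the rows of $X_{<i>}$ lie in a fixed subspace of dimension $T/n$. Given $\Phi_i$, the matrices $X_{<i>}\Phi_i^\top$ lie in a fixed subspace of dimension at most $\min(n\ell,T)$. Bounding $\Phi_i$ and $B_i$ on these subspaces gives
$$
\|\mathscr A_i(uu^\top)^{(i')}\|^2\le C\Big(1+\frac T{n\ell}\Big)\Big(1+\frac{\min(n\ell,T)}m\Big)\le\frac{CT}\ell,
$$
except with probability $4e^{-3\ell}$. A union bound over a $1/2$-net for $u$ gives $\mathbb P(\mathscr E^c)\le Ce^{-n}$.

**(b) (Means.)** Let $H=B^\top B$, where $B$ has $a$ rows and independent $\mathcal N(0,1/a)$ entries. For any fixed matrix $D$, Gaussian fourth moments give
$$
\mathbb E[HDH]=D+\frac{D^\top+(\operatorname{tr}D)I}a,\qquad \mathbb E[\operatorname{tr}(DH)H]=(\operatorname{tr}D)I+\frac{D+D^\top}a.
$$
Put $G_i=\mathscr A_i^*\mathscr A_i$. Listing mode $i$ first, write $\Xi=I_n\otimes\Phi_i^\top\Phi_i$, and write an elementary operator as $D=D'\otimes D''$. Then $\mathbb EG_i=I$ and
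$$
\mathbb E[G_iDG_i]=\mathbb E[\Xi D\Xi]+\frac1m\mathbb E\big[\Xi D^\top\Xi+\operatorname{tr}(D\Xi)\Xi\big].
$$
We have $|\operatorname{tr}D|\le T$. Moreover, $\operatorname{tr}D''=T$ if $D''=I$, and $|\operatorname{tr}D''|\le T/n$ otherwise. Therefore
$$
\mathbb E[G_iDG_i]=\mathbf 1_{\{D''=I\}}\frac T\ell D+O\Big(1+\frac T{n\ell}+\frac Tm\Big).
$$
After multiplication by $\tau$, the error is $O(\theta^2)$. For $i\ne i'$, we have $\tau\mathbb E[G_iDG_{i'}]=\tau D=O(\theta^2)$. This proves (5.4) for unconditional means. By Cauchy–Schwarz, conditioning on $\mathscr E$ changes these means by at most $n^Ce^{-n/2}\le\theta^2$.

**(c) (Concentration.)** It suffices to treat unit rank-one tensors $E,E'$. Write
$$
f=\langle E',WE\rangle=\big\langle\mathscr AE',(\tau\mathscr AD_1\mathscr A^*)\cdots(\tau\mathscr AD_j\mathscr A^*)\mathscr AE\big\rangle.
$$
An elementary operator satisfies $D=(uu^\top)^{(i)}D(vv^\top)^{(i)}$ for some $i,u,v$. By (5.3), each middle factor has norm at most $C\theta$. This is the first bound in (5.5).

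Consider two outcomes in $\mathscr E$ whose arrays $(B_i,\Phi_i)_i$ are at Euclidean distance $h$. The map $B_i'$ has norm at most $C$ from the nuclear norm to the Euclidean norm. Also, the nuclear norm of a product is at most the product of the Frobenius norms. Hence
$$
\|(\mathscr A_i-\mathscr A_i')X\|\le h\|X_{<i>}\Phi_i^\top\|_F+Ch\|X\|.
$$
It follows that $\|(\mathscr A-\mathscr A')E\|\le Ch$ and $\sqrt\tau\|\mathscr A-\mathscr A'\|\le C\sqrt\theta\,h$. Each middle factor therefore changes by at most $C\theta h$.

As a function of the underlying standard Gaussian variables, $f$ is thus Lipschitz on $\mathscr E$ with constant $\Lambda_j=C(j+2)(C\theta)^j/\sqrt\ell$. Extend it to the whole space with the same constant. The mean of the extension is within $C\Lambda_j$ of $\overline f$, so
$$
\mathbb P\big(\mathscr E\text{ and }|f-\overline f|>(t+C)\Lambda_j\big)\le2e^{-t^2/2}.
$$
There are at most $2^{Nj}$ choices for the positions of the identity factors in $D_1,\dots,D_j$. For each choice, $f-\overline f$ is multilinear in $q\le2N(j+1)$ unit vectors of $\mathbb R^n$. The required product of nets has at most $(1+4q)^{qn}$ points. Taking $t=C(j+1)\sqrt n$ makes the failure probability for length $j$ at most $e^{-(j+1)n}$. We sum over $j$ and absorb the polynomial factors into $C^j$. ∎

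From now on we work on the event where (5.3) and (5.5) hold. By (5.3),
$$
\tau\|\mathscr AX\|^2\le C\theta\|X\|^2\quad(X\text{ thin}),\qquad \tau\|\mathscr AK\mathscr A^*\|\le C\theta,\qquad \tau\|\mathscr A\|^2\le C\theta n.\tag{5.6}
$$
For a tuple $U$, define $\Gamma=\mathscr A^*(I+\tau\mathscr AK\mathscr A^*)^{-1}\mathscr A$.

**Lemma 5.2.** *For small $\theta$ and every $U$, there are numbers $c_S=1+O(\theta)$ satisfying $c_{S\cup\{i\}}-c_S\ge c\theta$ for $i\notin S$, with the following properties. Let $E,E'\in\mathscr C_2$. Let $z$, $u\in U_i$ and $v\perp U_i$ be unit vectors, and put $J=(vu^\top)^{(i)}$. Then*
$$
\langle E',\Gamma E\rangle=\sum_Sc_S\langle E',\Pi_SE\rangle+O(\delta\|E\|\|E'\|),\tag{5.7}
$$
$$
\tau\langle\Gamma E,(JK-KJ)\Gamma E\rangle=\sum_{S\not\ni i}(c_{S\cup\{i\}}-c_S)\langle E,J\Pi_SE\rangle+O(\delta\|E\|^2),\tag{5.8}
$$
$$
\tau\|(\Gamma E)[z]\|^2=\theta N^{-2}\|E[z]\|^2+O(\theta^2\|E\|^2).\tag{5.9}
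$$

*Proof.* Both $K$ and $JK-KJ$ are linear combinations of elementary operators whose coefficients have absolute sum $O(1)$. Insert the Neumann series $\Gamma=\sum_{j\ge0}G(-\tau KG)^j$ and sum (5.5). This shows that the left sides of (5.7) and (5.8) differ from their conditional means by the stated errors.

In (5.9), the term of length one is $\tau\langle E,G(zz^\top)^{(i)}GE\rangle$, and the longer words contribute $O(\theta^2\|E\|^2)$. So (5.9) follows from (5.4), (5.5) and $\delta\le\theta$.

It remains to compute the means. Regard $\overline\Gamma$ as a function of $K$. For every tensor product $g$ of orthogonal matrices, invariance gives
$$
\overline\Gamma(gKg^\top)=g\,\overline\Gamma(K)\,g^\top.\tag{5.10}
$$
Use bases adapted to $U_i\oplus U_i^\perp$. Sign changes show that $\overline\Gamma$ is diagonal, and permutations within these subspaces show that $\overline\Gamma=\sum_Sc_S\Pi_S$. Evaluating on a basis tensor and using (2.1) and (5.4), we find
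$$
c_S=1-\theta N^{-2}\sum_{i\notin S}\kappa_i+O(\theta^2).
$$
This proves (5.7) and the assertions about $c_S$.

Finally, put $\Omega=J-J^\top$ and differentiate (5.10) along $g=e^{t\Omega}$. We obtain
$$
\tau\,\overline{\Gamma(\Omega K-K\Omega)\Gamma}=\overline\Gamma\Omega-\Omega\overline\Gamma.
$$
For symmetric $H$, the quadratic form of $\Omega H-H\Omega$ is twice that of $JH-HJ$. The mean of the left side of (5.8) is therefore $\langle E,(\overline\Gamma J-J\overline\Gamma)E\rangle$. This is the stated sum, because $J$ maps the range of $\Pi_S$ into that of $\Pi_{S\cup\{i\}}$ when $i\notin S$, and annihilates it otherwise. ∎

The next lemma says that the algorithm can move slowly only near the true tensor. It is an error bound in the sense of Luo & Tseng (1993), but it holds globally.

**Lemma 5.3.** *Let $\theta$ be small, $X^*\in\mathscr C$, $b=\mathscr AX^*+\epsilon$ and $k\ge1$. Put $d=\|X^*-\widehat X^k\|$ and $\nu=\|\Delta^k\|/\tau+\|\epsilon\|$. Then*
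$$
\|b-\mathscr AX^k\|\le C(d+\nu),\qquad d\le C\theta^{-3/2}\tau^{-1/2}\nu.
$$
*If $\sigma_r(X^*_{<i>})\ge2d$ for all $i$, then $d\le C\nu/\theta$.*

*Proof.* Drop the index $k$. Put $E=X^*-\widehat X$, $y=b-\mathscr AX$ and $\mu=\delta d+\nu$.

**(a) (Elimination of the residual.)** By (3.1),
$$
(I+\tau\mathscr AK\mathscr A^*)y=\mathscr AE+\epsilon+\mathscr A(K\Delta+\Delta).
$$
The last two terms have norm $O(\nu)$ by (5.6). Hence $\|y\|\le C(d+\nu)$, and $\mathscr A^*y=\Gamma E+\mathscr A^*h$ with $\|h\|\le C\nu$. Thus
$$
Y=\widehat X+\tau L^\dagger\Gamma E+H,\qquad H=L^\dagger(\tau\mathscr A^*h-\Delta).\tag{5.11}
$$
If a unit vector $z$ lies in $U_i$ or in $U_i^\perp$, then $(zz^\top)^{(i)}$ commutes with $L^\dagger$. So (5.3) and (5.9) give
$$
\|H[z]\|\le C\sqrt\tau\,\nu,\qquad \|(\tau L^\dagger\Gamma E)[z]\|\le C\sqrt\tau\,d.\tag{5.12}
$$
Also $\Pi(\tau\mathscr A^*y-\Delta)=\Pi LY=0$. Together with (5.3) and (5.7), this yields
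$$
\|\Pi\Gamma E\|\le C\nu,\qquad \|\Pi E\|\le C\mu.\tag{5.13}
$$
Let $c_1>0$ be a small constant independent of $\theta$. If $\mu\ge c_1\theta d$, then $\delta\le\theta^2$ gives $\nu\ge c_1\theta d/2$, and both bounds on $d$ follow. Assume from now on that $\mu<c_1\theta d$.

**(b) (A missing direction.)** We have $d^2\le\|\Pi E\|^2+\sum_i\|Q_iX^*\|^2$, so $\|Q_iX^*\|\ge cd$ for some $i$. Let $U^*$ be an $r$-dimensional space containing the columns of $X^*_{<i>}$. Principal vectors provide an orthonormal basis $u_j^*=u_j\cos\phi_j+v_j\sin\phi_j$ of $U^*$, with orthonormal $u_j\in U_i$, orthonormal $v_j\perp U_i$ and $0\le\phi_j\le\pi/2$. Then
$$
X^*[u_j]=\cos\phi_j\,X^*[u_j^*],\qquad X^*[v_j]=\sin\phi_j\,X^*[u_j^*],\qquad \sum_j\|X^*[v_j]\|^2=\|Q_iX^*\|^2.
$$
Choose $j$ with the largest summand, and put $u=u_j$, $v=v_j$ and $\lambda=\cot\phi_j\ge0$. Since $E[v]=X^*[v]$,
$$
cd\le\|X^*[v]\|\le d,\qquad X^*[u]=\lambda X^*[v],\qquad \sigma_r(X^*_{<i>})\le d\sqrt{1+\lambda^2}.\tag{5.14}
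$$

**(c) (Use of the invariance of $U_i$.)** Let $J=(vu^\top)^{(i)}$. Since $U_i$ is a singular subspace, $\langle Y,JY\rangle=\langle Y[v],Y[u]\rangle=0$. With $Y'=Y-\widehat X$, this reads
$$
\langle Y',J\widehat X\rangle+\langle Y',JY'\rangle=0.
$$
The tensor $J\widehat X\in\mathscr C$ lies in the range of $\Pi_{\{i\}}$, where $L^\dagger=1/w_i$. By (5.3), (5.11) and (5.12),
$$
\begin{aligned}
\langle Y',J\widehat X\rangle&=\frac\tau{w_i}\langle\Gamma E,J\widehat X\rangle+O(\tau\nu\|J\widehat X\|),\\
\langle Y',JY'\rangle&=\tau^2\langle\Gamma E,L^\dagger JL^\dagger\Gamma E\rangle+O(\tau d\nu).
\end{aligned}
$$
Checking on the range of each $\Pi_S$ shows that $w_iL^\dagger JL^\dagger=JK-KJ+KJ\Pi$. The tensor $KJ\Pi\Gamma E$ lies in $\mathscr C$ and has norm $O(\nu)$, so the last term contributes only $O(\tau^2d\nu)$. Applying (5.7) and (5.8), we arrive at
$$
0=c_{\{i\}}\langle E,J\widehat X\rangle+\sum_{S\not\ni i}(c_{S\cup\{i\}}-c_S)\langle E,J\Pi_SE\rangle+O(\mu\|J\widehat X\|+\mu d).\tag{5.15}
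$$
Put $X_v=(vv^\top)^{(i)}X^*$, so that $JX^*=\lambda X_v$. For $S\ne\emptyset$ with $i\notin S$, we have $\langle E,J\Pi_SE\rangle=\lambda\|\Pi_{S\cup\{i\}}X_v\|^2$. By (5.13), the term with $S=\emptyset$ is $O(\mu d)$, and $J\widehat X=\lambda\Pi_{\{i\}}X_v+O(\mu)$. Thus (5.15) gives
$$
c\theta\lambda d^2\le C\mu d(1+\lambda).
$$
For small $c_1$, it follows that $\lambda\le C\mu/(\theta d)\le1$. By (5.14), $\sigma_r(X^*_{<i>})<2d$. The present case therefore cannot occur under the last hypothesis of the lemma, which proves the last assertion. We have also obtained
$$
\|\widehat X[u]\|+\|E[u]\|\le C\mu/\theta.
$$

**(d) (Use of the dominance of $U_i$.)** Recall that $L^\dagger\succeq I-\Pi$. From (5.9), (5.11), (5.12) and (5.14), for small $\theta$,
$$
\|Y[v]\|\ge c\sqrt{\tau\theta}\,d-C\sqrt\tau\,\nu,\qquad \|Y[u]\|\le C\mu/\theta+C\sqrt\tau\,\theta d.
$$
Since $U_i$ is a leading singular subspace, $\|Y[v]\|\le\|Y[u]\|$. For small $\theta$, this forces $\mu\ge c\theta^{3/2}\sqrt\tau\,d$. As $\delta\le\theta^2\sqrt\tau$, the term $\delta d$ in $\mu$ can be absorbed. Hence $\nu\ge c\theta^{3/2}\sqrt\tau\,d$. ∎

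We now fix $\theta$ small enough for these lemmas and for (3.5). It depends only on $N$, $r$ and the weights, so $\tau\asymp p/n^{N-1}$.

**Theorem 5.1.** *Let $p$ satisfy (5.1), let $\mathscr A$ be the map (5.2), and let $\tau=\theta\ell/T$. With probability at least $1-Ce^{-n}$, the following holds simultaneously for all $X^*\in\mathscr C$, all $X^0$ and all $\epsilon$. Algorithm 3.1 with $b=\mathscr AX^*+\epsilon$ satisfies*
$$
\|X^k-X^*\|\le C\sqrt{n/\tau}\,(1-c\tau^2)^k\|X^0-X^*\|+C\tau^{-1/2}\|\epsilon\|\qquad(k\ge0).\tag{5.16}
$$
*If $\epsilon=0$ and all unfoldings of $X^*$ have rank exactly $r$, then $1-c\tau^2$ may be replaced by $1-c\tau$ for $X^0$ in a neighbourhood of $X^*$. In that case the asymptotic rate from every initial point is at most $1-cp/n^{N-1}$.*

*Proof.* Use the notation of Lemma 5.3. For $k\ge1$, (3.3) and (5.6) give
$$
F_k\le C\tau\|b-\mathscr AX^k\|^2+C\|\Delta^k\|^2\le C\tau(d+\nu)^2.\tag{5.17}
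$$
By Lemma 5.3 and (3.5),
$$
F_k\le C\nu^2\le C\tau^{-2}(F_{k-1}-F_k)+C\|\epsilon\|^2.
$$
Iterating this inequality yields $F_k\le(1-c\tau^2)^kF_0+C\|\epsilon\|^2$.

Next, $Y^0-X^*=(I-\tau G)(X^0-X^*)+\tau\mathscr A^*\epsilon$. By (5.3) and (5.6), its unfoldings have operator norm at most $C(\sqrt n\|X^0-X^*\|+\|\epsilon\|)$. Hence (3.2) and (5.6) give
$$
F_0\le C(n\|X^0-X^*\|^2+\|\epsilon\|^2).
$$

Finally, (5.4) and (5.5) with $j=0$ show that $\|E\|\le2\|\mathscr AE\|$ on $\mathscr C_2$. The tensor $X^{k+1}-\widehat X^k$ is thin and has norm at most $C\sqrt{F_k}$. Therefore, for all $k\ge0$,
$$
\|X^*-\widehat X^k\|+\|X^{k+1}-X^*\|\le C\big(\sqrt{F_k/\tau}+\|\epsilon\|\big).\tag{5.18}
$$
Combining these estimates proves (5.16).

Now let $\epsilon=0$ and $\|X^0-X^*\|\le c\sqrt{\tau/n}\,\min_i\sigma_r(X^*_{<i>})$. Since $F_k\le F_0$, (5.18) shows that the last assertion of Lemma 5.3 applies at every step $k\ge1$. Then (5.17) gives $F_k\le C\tau\nu^2\le C\tau^{-1}(F_{k-1}-F_k)$, which is the improved rate. By (5.16), every trajectory enters this neighbourhood. ∎

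**Remark.** At $p\asymp n^{N/2}$, a Gaussian map has restricted isometry constants tending to zero on tensors of any fixed $n$-rank (Rauhut *et al.*, 2017). Nevertheless it fails by Theorem 4.2, while the map (5.2) succeeds. So no dimension-free bound on these constants can replace the hypothesis of Zhang *et al.* on the individual unfoldings, whatever the step size.

## 6. Conclusions

For fixed order $N\ge3$, fixed rank and fixed positive weights, the measurement requirement of averaged hard thresholding can be improved only in a specific way.

- A dimension-free local rate at all tensors of exact rank $r$ needs $\Omega(n^{N-1})$ measurements for every map. Rate $1/2$ needs at least $rn^{N-1}/3$.
- For Gaussian maps, convergence to every tensor from every initial point takes $\Theta(n^{N-1})$ measurements, however slow the rate. For $r\ge2$ and $\tau\le cp/n^{N-1}$, the lower bound also holds from the zero initial point.
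- If one changes the map and accepts a slower rate, $O(n^{N/2})$ measurements suffice. For tensors of exact rank $r$ and $Cn^{N/2}\le p\le n^{N-1}$, the best local rate among globally convergent choices of map and step size satisfies $1-\rho\asymp p/n^{N-1}$.

We have not proved that $n^{N/2}$ is the smallest order at which some map gives global convergence. Nor have we extended Theorem 4.3 to the remaining constant-factor range of step sizes, or tracked the dependence on $r$ outside Theorem 4.1.
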